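# Order-optimal output-code boosting under a margin assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant factor, how many calls to a binary weak learner are needed to boost a $k$-class problem that is separable with margin $\theta$. Schapire's bound for AdaBoost.OC depends on how well the weak learner does on the two-colorings of the labels that the booster happens to choose. Suppose only that the weak learner is as accurate as the best member of a base class, and that some output-code vote over this class has margin $\theta$. Let $R=\ln(k/\epsilon)/\theta^2$. Schapire's bound then gives training error $\epsilon$ after $O(kR)$ calls with random colorings, or $O(R)$ calls if the best coloring is supplied on every round. We give a randomized polynomial-time algorithm that finds its own colorings and makes $O(R(1+k/\ln(kR)))$ calls in expectation. For $\theta,\epsilon\le 1/16$ and sufficiently large samples, we prove a matching lower bound for every black-box booster, even when the weak learner minimizes weighted error exactly.

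## 1 INTRODUCTION

Boosting builds an accurate classifier from many inaccurate ones. Output coding, due to Dietterich and Bakiri [5], builds a multiclass classifier from binary ones. Schapire's AdaBoost.OC [15] does both. On each round it colors the $k$ labels with two colors, reweights the examples, and asks a binary weak learner to predict the color. His main theorem bounds the training error by

$$(k-1)\prod_{t=1}^T\sqrt{1-4(\gamma_tU_t)^2}.\tag{1}$$

Here $\gamma_t$ is the weak learner's advantage over guessing, and $U_t$ is the weight of the label confusions that the coloring separates.

Schapire chooses colorings to make $U_t$ large. But $\gamma_t$ also depends on the coloring, and for a simple weak learner most colorings are hard. Later guarantees leave this difficulty in the hypotheses. Guruswami and Sahai [8] improve the coefficients of the vote, and Allwein, Schapire and Singer [1] analyze general codes, both in terms of performance on the binary problems actually posed. The recent bound of Zou and Xu [17] for factorized AdaBoost.MH assumes an edge on every weighted binary problem that arises. Li [10] identified the conflict between separating and learnable colorings, and showed experimentally that it helps to recolor after training. The boosters of Mukherjee and Schapire [12] and of Brukhim et al. [3] use multiclass weak learners.

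We assume nothing about any particular coloring. We suppose that the weak learner does as well as the best member of a base class, and that *some* output-code vote over this class has margin $\theta$ on the sample. A positive margin is necessary for such a vote to fit the sample at all.

Write $R=\ln(k/\epsilon)/\theta^2$, where $\epsilon\le1/16$ is the target training error. If the best coloring were supplied on each round, Eq. (1) would give error $\epsilon$ in $O(R)$ rounds. Finding that coloring, however, is the pseudoloss minimization of AdaBoost.M2 [7], which output coding was meant to avoid. With random colorings, Eq. (1) gives $O(kR)$ rounds. We know of no better earlier bound under these assumptions.

In this paper, we describe a booster whose expected number of calls is

$$O\left(R\left(1+\frac{k}{\ln(kR)}\right)\right).$$

This saves a factor of order $\min\{k,\ln(kR)\}$. For constant $\theta$ and $\epsilon$, the bound falls from $O(k\ln k)$ to $O(k)$. For $R\ge e^k$, it falls from $O(kR)$ to $O(R)$. We show that the bound is optimal among black-box boosters when $\theta\le1/16$ and the sample is large. We also show that the gain over AdaBoost.OC is real: with random even splits and a suitable weak learner, that algorithm needs $\Omega(k/(\theta^2\ln\ln k))$ rounds to reach constant error.

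The closest mathematical precedent is the work of Khot and Naor [9]. They showed that polynomially many oracle calls can approximate the $\ell_1$ diameter of a convex body in $\mathbb R^k$ within $O(\sqrt{k/\log k})$, and no better. Choosing a coloring is a problem of this kind, but polynomially many calls per round would cost more than they save. We spread the cost of the search over many rounds. For few classes we use the bandit algorithm Exp3 [2], which Busa-Fekete and Kégl [4] brought into boosting to select subsets of base classifiers. For many classes we combine a form of orthogonal matching pursuit [14] with Li's recoloring step.

The rest of the paper derives the algorithm and its guarantee, and then proves the two lower bounds.

## 2 THE NEW ALGORITHM

The sample is $(x_1,y_1),\dots,(x_m,y_m)$, with labels in a set $Y$ of size $k\ge2$. Weak hypotheses $h$ and colorings $\mu$ of $Y$ take values in $\{-1,+1\}$.

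A *call* to the weak learner is a vector $w\in\mathbb R^m$, which gives example $i$ the label $\operatorname{sign}w_i$ and a weight proportional to $|w_i|$. We write $w\cdot h=\sum_iw_ih(x_i)$. Let $\mathcal H$ be a finite class of $[-1,1]$-valued functions on the sample. The weak learner *competes with* $\mathcal H$ if its answer $h$ to every call $w$ satisfies

$$w\cdot h\ \ge\ \max_{h'\in\mathcal H}w\cdot h'.$$

A learner that minimizes weighted error over a binary class competes with that class. One that attains a fraction $\beta$ of the maximum competes with the class scaled by $\beta$. The booster is not told $\mathcal H$.

For $\ell\ne y_i$, let $\Delta\mu(i,\ell)=(\mu(y_i)-\mu(\ell))/2$. We say that $\mathcal H$ *has margin* $\theta\in(0,1]$ if some distribution $\pi$ over pairs $(\mu,h)$ with $h\in\mathcal H$ satisfies

$$\mathbf E_\pi\,[h(x_i)\,\Delta\mu(i,\ell)]\ge\theta\qquad\text{for all }i\text{ and all }\ell\ne y_i.\tag{2}$$

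Throughout this section, the weak learner competes with a class $\mathcal H$ of margin $\theta$. Throughout the paper, $0<\epsilon\le1/16$ and $R=\ln(k/\epsilon)/\theta^2$, so $R>3$.

### 2.1 REVIEW OF ADABOOST.OC

We use the exponential-loss description of output-code boosting [8, 16]. The booster keeps scores $F(x,\ell)$, initially zero, and predicts the label of highest score. Its training error, with ties counted as errors, is at most

$$\Phi=\frac1m\sum_i\sum_{\ell\ne y_i}\exp\left(\frac{F(x_i,\ell)-F(x_i,y_i)}2\right).$$

Initially $\Phi=k-1$. It therefore suffices to lower $\ln\Phi$ by $\theta^2R$.

Let $\tilde D$ be the distribution on pairs $(i,\ell)$ proportional to the terms of $\Phi$. The following quantities always refer to the current $\tilde D$:

$$w_\mu(i)=\sum_\ell\tilde D(i,\ell)\Delta\mu(i,\ell),\qquad U(\mu)=\sum_{i,\ell}\tilde D(i,\ell)|\Delta\mu(i,\ell)|,\qquad \operatorname{edge}(\mu,f)=w_\mu\cdot f.$$

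The edge is linear in $\mu$, so $\operatorname{edge}(\mu,f)=\mu\cdot g(f)$ for a vector $g(f)\in\mathbb R^Y$ that is linear in $f$. The best coloring for $f$ is $\operatorname{sign}g(f)$, and its edge is $\|g(f)\|_1$. Averaging Eq. (2) over $\tilde D$ gives

$$\max_{h\in\mathcal H}\|g(h)\|_1\ \ge\ \mathbf E_\pi\operatorname{edge}(\mu,h)\ \ge\ \theta.\tag{3}$$

To *add $f\otimes\mu$* is to increase each score $F(x,\ell)$ by $f(x)\mu(\ell)$. This multiplies $\Phi$ by

$$\sum_{i,\ell}\tilde D(i,\ell)\exp\bigl(-f(x_i)\Delta\mu(i,\ell)\bigr).\tag{4}$$

AdaBoost.OC picks $\mu$, makes the call $w_\mu$, receives $h$, and adds $\alpha h\otimes\mu$ with $\alpha=\operatorname{artanh}(\operatorname{edge}(\mu,h))$. The edge is the quantity $2\gamma_tU_t$ of Eq. (1). By Eq. (3), the best coloring yields an edge of at least $\theta$. A uniformly random coloring yields an expected squared edge of at least $\max_{h\in\mathcal H}\|g(h)\|_2^2/2\ge\theta^2/(2k)$. These facts give the bounds $O(R)$ and $O(kR)$ quoted above.

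We will use a slightly different coefficient. The *basic step* with $(\mu,h)$ adds $\beta h\otimes\mu$, where $\beta=\operatorname{edge}(\mu,h)/U$ and $U=U(\mu)$. By Eq. (4) and a comparison of power series, it multiplies $\Phi$ by

$$1-U+U(\cosh\beta-\beta\sinh\beta)\le1-U\beta^2/2.$$

It thus lowers $\ln\Phi$ by at least the *gain*

$$\rho(\mu,h)=\frac{\operatorname{edge}(\mu,h)^2}{2U(\mu)}.$$

If $U(\mu)=0$, the step does nothing and the gain is zero.

### 2.2 CHOOSING THE COLORING: FEW CLASSES

Fix an integer $s\le k$, and split $Y$ into $b=\lceil k/s\rceil$ blocks of at most $s$ labels. For a coloring $\mu$, let $\mu^j$ agree with $\mu$ on block $j$ and equal $-1$ elsewhere. Let $\mathcal M$ be the set of all colorings of this form, and let $Q=|\mathcal M|\le k2^s$.

We first show that a single distribution on $\mathcal M$ is good for every $\tilde D$. Define

$$\rho^*(\mu)=\max_{h\in\mathcal H}\frac{\max\{0,\operatorname{edge}(\mu,h)\}^2}{2U(\mu)},$$

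with value zero if $U(\mu)=0$. The answer to the call $w_\mu$ has gain at least $\rho^*(\mu)$.

We have $\Delta\mu=\sum_j\Delta\mu^j$. Also $\sum_jU(\mu^j)\le2$, since two labels meet at most two blocks. For $h\in\mathcal H$, the Cauchy–Schwarz inequality gives

$$\operatorname{edge}(\mu,h)\le\sum_j\sqrt{2U(\mu^j)\rho^*(\mu^j)}\le2\Bigl(\sum_j\rho^*(\mu^j)\Bigr)^{1/2}.$$

Let $p^*$ be the law of $\mu^j$ when $\mu$ is drawn from $\pi$ and $j$ is uniform. By Eq. (3) and Jensen's inequality,

$$\mathbf E_{\mu\sim p^*}\,\rho^*(\mu)\ \ge\ \rho_0:=\frac{\theta^2}{4b}\qquad\text{for every }\tilde D.\tag{5}$$

The booster does not know $p^*$, but it can compete with $p^*$ by running Exp3, as in Figure 1.

---

Let $\lambda=1/(4Q)$. For $t=1,2,\dots$, while $\Phi>\epsilon$:

- Let $p_t$ be the distribution on $\mathcal M$ with $p_t(\mu)\propto\exp\bigl(\lambda\sum_{j<t}\hat r_j(\mu)\bigr)$.
- Draw $\mu_t$ from $P_t=p_t/2+1/(2Q)$.
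- Make the call $w_{\mu_t}$ and receive $h_t$.
- Let $r_t=\min\{1,\lambda\rho(\mu_t,h_t)/\rho_0\}$.
- Let $\hat r_t(\mu_t)=r_t/P_t(\mu_t)$, and let $\hat r_t$ be zero elsewhere.
- Take the basic step with $(\mu_t,h_t)$.

Figure 1: The booster for few classes.

---

**Lemma 1** *The algorithm of Figure 1 makes at most $8bR+16k^38^s$ calls in expectation.*

*Proof.* Let $\tau$ be the number of rounds, truncated at an arbitrary finite horizon. Sums below run over $t\le\tau$. We have $\lambda\hat r_t\le1/2$, and $e^z\le1+z+z^2$ for $z\le1$. Telescoping the logarithm of the normalizer of $p_t$ gives

$$\sum_tp^*\cdot\hat r_t\le\frac{\ln Q}\lambda+\sum_t\bigl(p_t\cdot\hat r_t+\lambda\,p_t\cdot\hat r_t^{\,2}\bigr).$$

Let $\bar r_t(\mu)$ be the expectation of $r_t$ given the past and $\mu_t=\mu$. Given the past,

$$\mathbf E\hat r_t=\bar r_t,\qquad\mathbf E[p_t\cdot\hat r_t^{\,2}]\le2\|\bar r_t\|_1,\qquad2\mathbf Er_t=p_t\cdot\bar r_t+4\lambda\|\bar r_t\|_1.$$

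The past determines whether round $t$ is played, so

$$2\,\mathbf E\sum_tr_t\ \ge\ \mathbf E\sum_t\bigl(p^*\cdot\bar r_t+2\lambda\|\bar r_t\|_1\bigr)-\frac{\ln Q}\lambda.$$

Each summand on the right is at least $\lambda$. To see this, note that $\bar r_t(\mu)\ge\min\{1,\lambda\rho^*(\mu)/\rho_0\}$. If this minimum is 1 for some $\mu$, then $\|\bar r_t\|_1\ge1$. Otherwise $p^*\cdot\bar r_t\ge\lambda$ by Eq. (5).

The gains before the last round total less than $\theta^2R$, so $\sum_tr_t\le4\lambda bR+1$. Hence

$$\mathbf E\tau\le8bR+8Q+16Q^2\ln Q\le8bR+16Q^3.$$

Now let the horizon tend to infinity. ∎

### 2.3 CHOOSING THE COLORING: MANY CLASSES

When $k$ is large compared with $R$, the additive term in Lemma 1 is too expensive. We then draw colorings at random and keep each one for as long as it works. In this subsection, $s\ge1$ is an integer with $s\,11^{6s}\le k$, and

$$b=\lceil k/s\rceil,\qquad q=11^s,\qquad n=q^2,\qquad\zeta=\frac\theta{16\sqrt b},\qquad\Gamma=n\zeta^2.$$

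In particular, $n^3\le b$. The next lemma shows that a random coloring is occasionally much better than average. Its block argument is that of Montgomery-Smith [11].

**Lemma 2** *For every $v\in\mathbb R^Y$, a uniformly random coloring $\mu$ satisfies $\mu\cdot v\ge\|v\|_1/(2\sqrt b)$ with probability at least $1/q$.*

*Proof.* Split $Y$ into $s$ blocks of at most $b$ labels. For a block $A$, the sum $Z=\sum_{\ell\in A}\mu(\ell)v_\ell$ is symmetric, with $\mathbf EZ^2=\|v_A\|_2^2$ and $\mathbf EZ^4\le3\|v_A\|_2^4$. By the Paley–Zygmund inequality, with probability at least $3/32>1/11$,

$$Z\ge\|v_A\|_2/2\ge\|v_A\|_1/(2\sqrt b).$$

The blocks are independent. ∎

Such a coloring may take $q$ calls to find, so it must remain useful for about $q$ more. The danger is that one update exhausts it. To prevent this, we remove from each call the part that earlier weak hypotheses already explain.

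The algorithm works in *phases*, which are repeated until $\Phi\le\epsilon$. Let $\tilde D_0$ be the distribution at the start of a phase. The phase uses the fixed weights $W(i)=\sum_\ell\tilde D_0(i,\ell)>0$ and the inner product $\langle\cdot,\cdot\rangle$ of $L^2(W)$. It keeps a *pool* $h_1,h_2,\dots$ of weak hypotheses.

We work in $L^2(W)\oplus\ell^2$, and identify a function $u$ on the examples with $(u,0)$. Let $P$ be the orthogonal projection onto the span of the vectors $(h_j,\mathbf e_j)$, where $\mathbf e_j$ is the $j$th unit vector. Then $Pu=(f,a)$ with $f=\sum_ja_jh_j$. Put $\sigma=\|Pu\|$. We call $(f,\sigma)$ the *fit* of $u$. It is computed by ridge regression, and it satisfies

$$\langle u,f\rangle=\sigma^2=\|f\|^2+\|a\|_2^2.\tag{6}$$

---

Start with an empty pool and $\Sigma=0$. Repeat:

1. If some $h$ in the pool has $\|g(h)\|_1\ge\theta/(4\sqrt{2n})$, take the basic step with $(\operatorname{sign}g(h),h)$ and end the phase.
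2. Draw $\mu$ uniformly. Let $u(i)=w_\mu(i)/W(i)$, and compute its fit $(f,\sigma)$.
3. Make the call with entries $W(i)(u(i)-f(x_i))$ and receive $h$. The call is a *success* if $\langle h,u-f\rangle\ge\zeta$, and a *failure* otherwise. After a success, put $h$ in the pool, recompute the fit, and repeat this step if $\Sigma+\sigma^2<\Gamma$.
4. If this draw of $\mu$ led to a success, add $cf\otimes\mu$ with $c=\frac14\min\{1,\sqrt\Gamma/\sigma\}$, and increase $\Sigma$ by $\sigma^2$. End the phase if $\Sigma\ge\Gamma$.

Figure 2: One phase of the booster for many classes. A pass through steps 2–4 is a *trial*.

---

**Lemma 3** *From any starting scores, a phase makes at most $3n$ calls in expectation and lowers $\ln\Phi$ by at least $\Gamma/8$.*

*Proof.* We first count successes. A success changes $P$ to a projection $P'$. The new spanning vector has norm $\sqrt2$, and its inner product with $P'u-Pu$ is $\langle h,u-f\rangle\ge\zeta$. So $\sigma^2$ grows by $\|P'u-Pu\|^2\ge\zeta^2/2$. There are therefore at most $2n$ successes. By Eq. (6), every fit satisfies $\|f\|_\infty\le\|a\|_1\le\sqrt{2n}\,\sigma$.

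Next we show that $\tilde D$ barely moves. Step 4 makes at most $2n$ updates, and those that do not end the phase have $\sum\sigma^2<\Gamma$. Their values $\|cf\|_\infty$ sum to at most

$$\tfrac14\sqrt{2n}\,\sqrt{2n\Gamma}=\tfrac12n^{3/2}\zeta\le\theta/32.$$

Until the phase ends, every ratio $\tilde D(i,\ell)/\tilde D_0(i,\ell)$ thus lies in $[e^{-\theta/16},e^{\theta/16}]$. In particular,

$$\tilde D\le2\tilde D_0,\qquad\|\tilde D-\tilde D_0\|_1\le\theta/2.\tag{7}$$

We can now bound the progress. Every update in step 4 has $\|cf\|_\infty\le\frac14\sqrt{2n\Gamma}\le1$. By Eqs. (4), (6) and (7), it multiplies $\Phi$ by at most

$$1-c\langle u,f\rangle+2c^2\|f\|^2\le1-c\sigma^2/2\le1-\min\{\sigma^2,\Gamma\}/8.$$

So a phase ending in step 4 lowers $\ln\Phi$ by at least $\Gamma/8$. A phase ending in step 1 lowers it by at least $\theta^2/(64n)\ge\Gamma/8$.

It remains to count trials. By Eq. (3), we can fix $h^*\in\mathcal H$ with $\|g(h^*)\|_1\ge\theta$ at the start of the phase. By Eq. (7), $\|g(h^*)\|_1\ge\theta/2$ at the start of every trial. Call a trial *good* if $\langle h^*,u-f\rangle\ge2\zeta$ in step 2.

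At the start of a trial, write $Ph^*=(f^*,a^*)$. Then $\|a^*\|_2\le\|h^*\|\le1$, so $\|a^*\|_1\le\sqrt{2n}$. Step 1 did not end the phase, so $\|g(f^*)\|_1\le\theta/4$ and $\|g(h^*-f^*)\|_1\ge\theta/4$. Since $P$ is self-adjoint,

$$\langle h^*,u-f\rangle=\langle h^*-f^*,u\rangle=\mu\cdot g(h^*-f^*).$$

The vector $g(h^*-f^*)$ is fixed before $\mu$ is drawn. By Lemma 2, the trial is good with probability at least $1/q$, given the past.

The weak learner competes with $h^*$, so the first call of a good trial is a success. Suppose that a good trial ends in a failure. Let $P$ and $P'$ be the projections at its start and end, and let $(f,\sigma)$ be its last fit. The failure implies $\langle h^*,u-f\rangle<\zeta$. Hence

$$\zeta<\langle h^*,(P'-P)u\rangle\le\|(P'-P)h^*\|\,\sigma.$$

The projections $P'-P$ of different trials are mutually orthogonal, so the numbers $\|(P'-P)h^*\|^2$ sum to at most 1. The values $\sigma^2$ of these trials are all added to $\Sigma$ without ending the phase, so they sum to less than $\Gamma$. If there are $G$ such trials, Cauchy–Schwarz gives $G\zeta<\sqrt\Gamma=q\zeta$, and so $G\le q-1$.

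A trial that does not end in a failure ends the phase. Thus at most $q$ trials are good, and the expected number of trials is at most $q^2=n$. Each trial contains at most one failure. Adding the $2n$ successes proves the lemma. ∎

At most $\lceil8\theta^2R/\Gamma\rceil=\lceil2048\,bR/n\rceil$ phases are needed. The expected number of calls is therefore $O(bR)$.

### 2.4 THE COMBINED BOUND

The two methods together cover all values of the parameters. This gives our main result.

**Theorem 1** *Let $k\ge2$, $0<\theta\le1$, $0<\epsilon\le1/16$ and $R=\ln(k/\epsilon)/\theta^2$. Suppose that the binary weak learner competes with a class of margin $\theta$. Then a randomized booster finds a weighted vote of weak hypotheses with training error at most $\epsilon$, using an expected number of calls at most*

$$CR\left(1+\frac k{\ln(kR)}\right),$$

*where $C$ is an absolute constant. Its expected number of arithmetic operations is polynomial in $m$, $k$ and $R$.*

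*Proof.* If $R\ge k^6$, use Figure 1 with $s=\min\{k,\lfloor\frac16\log_2R\rfloor\}\ge1$. Then $k^38^s\le R$ and $b=O(1+k/\ln(kR))$, so Lemma 1 gives the bound.

If $R<k^6$ and $k\ge11^6$, use Figure 2 with the largest admissible $s$. Then $s=\Theta(\ln k)$ and $\ln(kR)\le7\ln k$, so $b=O(k/\ln(kR))$.

In the remaining case $k$ is bounded, and Figure 1 with $s=1$ makes $O(R)$ calls in expectation.

In each case $Q$ or $n$ is polynomial in $k$ and $R$, which gives the bound on operations. ∎

The booster need not know $\theta$. It can try the guesses $1,\frac12,\frac14,\dots$, cutting off each attempt at eight times its bound in Theorem 1. Successive budgets grow by a factor between 2 and 4, and each guess not exceeding $\theta$ succeeds with probability at least $7/8$. Only the constant $C$ changes.

On problems where most colorings are easy, AdaBoost.OC may finish sooner than Theorem 1 promises. Alternating calls between the two algorithms gives the better of the two guarantees, within a factor of two.

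## 3 LOWER BOUNDS

We now compare Theorem 1 with all other black-box boosters, and then with AdaBoost.OC itself. Both arguments use noisy weak hypotheses, as in Freund's lower bound for binary boosting [6]. Both rest on the following standard inequality of Fano type.

**Lemma 4** *For $\ell\in Y$, let $P_\ell$ be the law of $T$ independent signs with means $\beta_{t\ell}\in[-\frac12,\frac12]$, and let $I=\frac1k\sum_{t,\ell}\beta_{t\ell}^2$. If a rule $\phi:\{-1,+1\}^T\to Y$ has $\frac1k\sum_\ell P_\ell[\phi\ne\ell]\le2\epsilon$, then $I\ge\frac1{16}\ln(k/\epsilon)$.*

*Proof.* Draw $\ell$ uniformly and $\xi$ from $P_\ell$. Compare the law of $(\ell,\xi)$ with the uniform law. The relative entropy between a fair sign and a sign of mean $\beta\in[-\frac12,\frac12]$ is at most $\beta^2$ in either direction. The two relative entropies between the joint laws therefore sum to at most $2I$.

The event $\phi(\xi)=\ell$ has probability $p\ge1-2\epsilon$ under the first law and $1/k$ under the second. By data processing, and since $k/\epsilon\ge32$,

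$$2I\ge\Bigl(p-\frac1k\Bigr)\ln\frac{p(k-1)}{1-p}\ge\frac14\ln\frac{3k}{16\epsilon}\ge\frac18\ln\frac k\epsilon.\qquad∎$$

### 3.1 ARBITRARY BOOSTERS

A *black-box booster* knows the labels, $\theta$ and $\epsilon$. It makes arbitrary calls, adaptively and possibly at random, and sees each answer on the whole sample. It has no other access to $\mathcal H$. After $T$ calls it outputs $x\mapsto\phi(h_1(x),\dots,h_T(x))$, for any rule $\phi$ it chooses.

**Theorem 2** *Let $k\ge2$, $0<\theta,\epsilon\le1/16$, and $T\le10^{-4}R(1+k/\ln(kR))$. Let $m$ be a sufficiently large multiple of $k$. For every black-box booster making at most $T$ calls, there are a sample of size $m$, a binary class $\mathcal H$ of margin $\theta$, and an exact minimizer of weighted error over $\mathcal H$, for which the booster's training error exceeds $\epsilon$ with probability greater than $1/2$.*

By Markov's inequality, the expected number of calls in Theorem 1 is optimal up to a constant factor in this range.

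*Proof.* The sample has $m/k$ distinct instances in each class. The case $T=0$ is trivial, so assume $T\ge1$. Set

$$\beta=8\theta,\qquad N=16k,\qquad L=\ln(8NT),\qquad\delta=\frac\epsilon{4T},\qquad d=\lceil\delta m\rceil,$$

and let $B=\{z\in[-1,1]^Y:\|z\|_2^2\le2L\}$. We need a form of the level-1 inequality [13]: for every $v\in\mathbb R^Y$ and a uniform coloring $\nu$,

$$\Pr\Bigl[\nu\cdot v>\max_{z\in B}z\cdot v\Bigr]\le e^{-L}.\tag{8}$$

To prove it, suppose that this event $A$ has positive probability, and let $z=\mathbf E[\nu\mid A]$. Then $z\notin B$, so $\|z\|_2^2>2L$. Jensen's inequality gives $\Pr[A]\,e^{\|z\|_2^2}\le\mathbf Ee^{z\cdot\nu}\le e^{\|z\|_2^2/2}$, and Eq. (8) follows.

*The class.* A *noisy copy* of $z\in[-1,1]^Y$ is a random binary hypothesis whose values $h(x_i)$ are independent with means $\beta z(y_i)$. Let $B_0\subseteq B$ be a finite $(\delta/8)$-net of $B$ in the maximum norm. Make the following draws independently.

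- Draw $m$ noisy copies of each $z\in B_0$, called *seeds*. A *decoy* is any binary hypothesis that differs from some seed on at most $d$ examples.
- Draw uniform colorings $\nu_1,\dots,\nu_N$, and $m$ noisy copies of each, called *hidden hypotheses*.

Let $\mathcal H$ consist of all decoys and all hidden hypotheses. The weak learner maximizes $w\cdot h$ over $\mathcal H$, breaking ties first in favor of decoys and then lexicographically.

Let $m\to\infty$ with the other parameters fixed. By Hoeffding's inequality and a union bound over polynomially many events, the following hold with probability $1-o(1)$.

(a) For each $z$ in $B_0$ or among the $\nu_j$, and each $i$, the average of the $m$ copies of $z$ at $x_i$ is within $\beta\delta/8$ of $\beta z(y_i)$.

(b) For every list of at most $T$ different seeds and every class, the empirical law of their values on that class is within total variation distance $\epsilon/2$ of the corresponding product law.

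*The margin.* With probability at least $1-\binom k2e^{-N/8}\ge7/8$, every two labels are separated by at least $N/4$ of the $\nu_j$. Let $\pi$ pick a uniform $\nu_j$ together with a uniform one of its copies. By (a), the left side of Eq. (2) is then at least $\frac14\beta(1-\delta/8)\ge\theta$.

*The booster sees only decoys.* Imagine running the booster against the learner that maximizes over decoys alone. Condition on the booster's coins and on seeds satisfying (a). The calls of this run are then fixed, and the hidden draws are still independent of them.

Fix one such call $w$. Let $S$ index the $d$ largest values of $|w_i|$, and put

$$\omega=\min_{i\in S}|w_i|,\qquad v_\ell=\sum_{i\notin S,\ y_i=\ell}w_i,\qquad M=\max_{z\in B}z\cdot v.$$

Choose $z\in B_0$ within $\delta/8$ of a maximizer. Alter each copy of $z$ to agree with the signs of $w$ on $S$, and average over these decoys. We have $\sum_{i\notin S}|w_i|\le m\omega$ and $\beta\le\frac12$. So by (a), some decoy $h$ has $w\cdot h$ at least

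$$\sum_{i\in S}|w_i|+\beta M-\frac{d\omega}8.\tag{9}$$

If $\omega=0$, no hypothesis can exceed this value. Suppose $\omega>0$. By Eq. (8), all $\nu_j\cdot v\le M$, except with probability $Ne^{-L}=1/(8T)$. Given $\nu_j$, a copy $h$ of it disagrees with the sign of each $w_i$, $i\in S$, independently with probability at least $1/4$. By Hoeffding's inequality, it disagrees on at least $d/8$ members of $S$, and

$$\sum_{i\notin S}w_ih(x_i)\le\beta\,\nu_j\cdot v+\frac{d\omega}8,$$

except with probability exponentially small in $m$, uniformly in $w$. The disagreements cost at least $d\omega/4$, so $w\cdot h$ is at most the value in Eq. (9).

Take a union bound over the $T$ calls and the $Nm$ hidden hypotheses. With probability at least $7/8-o(1)$, the real run coincides with the imagined one.

*Decoys are not enough.* Suppose that (b) holds, all answers are decoys, and the training error is at most $\epsilon$. Replace each answer by its seed. For large $m$, this affects at most $Td\le\epsilon m/2$ examples. By (b), we obtain a rule on at most $T$ different seeds whose average error under the product laws is at most $2\epsilon$.

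Each $z\in B$ has $\|z\|_2^2\le\min\{k,2L\}$. Lemma 4 therefore gives $T\beta^2\min\{1,2L/k\}\ge\theta^2R/16$. Since $T\le kR$ and $kR\ge128$, we have $L\le3\ln(kR)$. Hence

$$T\ge\frac R{1024}\max\Bigl\{1,\frac k{6\ln(kR)}\Bigr\}\ge\frac R{7168}\Bigl(1+\frac k{\ln(kR)}\Bigr),$$

contrary to our assumption on $T$.

Thus, with probability at least $3/4-o(1)$, the class has margin $\theta$ and the training error exceeds $\epsilon$. Some fixed class therefore has the stated properties. ∎

### 3.2 ADABOOST.OC

Finally, we consider AdaBoost.OC with random even splits, the version used in Schapire's experiments. The result also holds for any coefficient between zero and the minimizer of $\Phi$, so it covers the symmetric variant of Guruswami and Sahai [8].

**Theorem 3** *There is an absolute constant $c>0$ with the following property. For every even $k$ and $0<\theta\le1/16$, there are a sample, a binary class of margin $\theta$, and a weak learner competing with it, for which AdaBoost.OC with uniformly random even splits has, with probability at least $1/2$, training error above $1/8$ throughout its first $T=\lfloor ck/(\theta^2\ln\ln(8k))\rfloor$ rounds.*

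*Proof.* By Hoeffding's inequality, there are $N=\lceil16\ln k\rceil$ colorings $\nu_j$ such that every two labels are separated by at least $N/4$ of them. Let $J\ge\sqrt k/\theta$ be even. The sample consists of all points $(y,\omega_0,\dots,\omega_T)\in Y\times\mathbb Z_J^{T+1}$, each labeled $y$.

Choose $\xi:\mathbb Z_J\to\{-1,+1\}$ with mean $\beta\in[4\theta,8\theta]$. Let $\mathcal H$ consist of the functions $\nu_j(y)\xi(\omega_0+a)$ for $j\le N$ and $a\in\mathbb Z_J$. Pairing each with its $\nu_j$ and averaging shows that $\mathcal H$ has margin $\theta$.

On round $t$, the weak learner returns $h_t=\mu_t(y)\xi_t(\omega_t)$. Here $\xi_t$ is a sign function whose mean $\beta_t$ is the least nonnegative multiple of $2/J$ with

$$\beta_tU(\mu_t)\ge\max_{h\in\mathcal H}\operatorname{edge}(\mu_t,h).$$

On any other call it minimizes weighted error over $\mathcal H$. By induction, $\tilde D$ on round $t$ does not depend on $\omega_0$ or on $\omega_t,\dots,\omega_T$. Hence $\beta_t\le\beta\le\frac12$ and $\operatorname{edge}(\mu_t,h_t)=\beta_tU(\mu_t)$. So the weak learner competes with $\mathcal H$.

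Let $A(y,\ell)=\sum_{i:y_i=y}\tilde D(i,\ell)$. The coefficient $\alpha_t$ lies in $[0,\operatorname{artanh}\beta_t]$. Before normalization, round $t$ therefore multiplies $A(y,\ell)$ either by 1 or by

$$\cosh\alpha_t-\beta_t\sinh\alpha_t\in\Bigl[\sqrt{1-\beta_t^2},\,1\Bigr]\subseteq\bigl[e^{-\beta_t^2},1\bigr].$$

Put $I_t=\sum_{j<t}\beta_j^2$. While $I_t\le1/16$, each $A(y,\ell)$ with $y\ne\ell$ is within a factor of two of $1/(k(k-1))$. Then $U(\mu_t)\ge1/4$. Moreover, the vectors $g(h)$ for $h\in\mathcal H$ take at most $N$ values, and their entries have size at most $2\beta/k$.

A random even split can be drawn by matching the labels at random and orienting each pair by a fair coin. Given the matching, $\mu_t\cdot g(h)$ is subgaussian with variance proxy $8\beta^2/k$. A union bound over the $N$ vectors shows that, while $I_t\le1/16$,

$$\mathbf E[\beta_t^2\mid\text{past}]=O\bigl(\theta^2\ln(2N)/k\bigr).$$

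Apply Markov's inequality to the sum of $\beta_t^2$ over the rounds $t\le T$ with $I_t\le1/16$. For small enough $c$, it gives $I_{T+1}\le1/16$ with probability at least $1/2$.

Within class $y$, the values of $h_1,\dots,h_T$ are exactly independent, with means $\beta_t\mu_t(y)$. By Lemma 4 with $\epsilon=1/16$, a rule based on them with error at most $1/8$ would require $I_{T+1}\ge\frac1{16}\ln(16k)>\frac1{16}$. ∎

For $\theta\le e^{-k}$, the booster of Theorem 1 reaches error $1/16$ on these problems in $O(\theta^{-2}\ln k)$ expected calls. This is fewer by a factor of order $k/(\ln k\,\ln\ln k)$.

## 4 CONCLUSION

Schapire's guarantee depends on the weak learner's advantage on the colorings chosen for it. For a weak learner that competes with a base class, we have replaced this dependence by the margin of the best output code. For $\theta,\epsilon\le1/16$ and large samples, the black-box cost of reaching training error $\epsilon$ is $\Theta(R(1+k/\ln(kR)))$ calls. The factor $1+k/\ln(kR)$ is thus the worst-case price of using a binary weak learner in place of one that minimizes pseudoloss.

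These results concern training error. The constants for many classes are large, and we have run no experiments. The lower bound fixes $\epsilon$ before taking $m$ large, so it does not settle the case $\epsilon<1/m$. Also, Figure 2 labels an example by the sign of a residual, which need not be the color of its class. Whether pure colorings can attain the optimal bound for many classes remains open.

## REFERENCES

[1] Erin L. Allwein, Robert E. Schapire, and Yoram Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. *Journal of Machine Learning Research*, 1:113–141, 2000.

[2] Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[3] Nataly Brukhim, Amit Daniely, Yishay Mansour, and Shay Moran. Multiclass boosting: Simple and intuitive weak learning criteria. arXiv:2307.00642, 2023.

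[4] Róbert Busa-Fekete and Balázs Kégl. Fast boosting using adversarial bandits. In *International Conference on Machine Learning*, pages 143–150, 2010.

[5] Thomas G. Dietterich and Ghulum Bakiri. Solving multiclass learning problems via error-correcting output codes. *Journal of Artificial Intelligence Research*, 2:263–286, 1995.

[6] Yoav Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.

[7] Yoav Freund and Robert E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[8] Venkatesan Guruswami and Amit Sahai. Multiclass learning, boosting, and error-correcting codes. In *Conference on Computational Learning Theory*, 1999.

[9] Subhash Khot and Assaf Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM Journal on Computing*, 38(4), 2008.

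[10] Ling Li. Multiclass boosting with repartitioning. In *International Conference on Machine Learning*, 2006.

[11] Stephen J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109(2):517–522, 1990.

[12] Indraneel Mukherjee and Robert E. Schapire. A theory of multiclass boosting. *Journal of Machine Learning Research*, 14, 2013.

[13] Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] Y. C. Pati, R. Rezaiifar, and P. S. Krishnaprasad. Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition. In *Asilomar Conference on Signals, Systems and Computers*, 1993.

[15] Robert E. Schapire. Using output codes to boost multiclass learning problems. In *Machine Learning: Proceedings of the Fourteenth International Conference*, 1997.

[16] Yijun Sun, Sinisa Todorovic, Jian Li, and Dapeng Wu. Unifying the error-correcting and output-code AdaBoost within the margin framework. In *International Conference on Machine Learning*, 2005.

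[17] Xin Zou and Jingyuan Xu. Factorized AdaBoost.MH achieves the same convergence rate as AdaBoost.MH. arXiv:2608.01091, 2026.
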